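# Off-Manifold Adversarial Examples Beyond the Tubular Neighborhood: Construction and Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the manifold attack model of Chen and Liu, the transferable adversarial examples are the perturbed inputs that lie farther than a threshold $r$ from the data manifold. They are known to exist for every Euclidean budget above $r$, provided that $r$ is below the reach $\Delta$ of the manifold. We study what happens just beyond this range.

Consider manifolds in $\mathbb R^d$ of codimension $m\ge2$ and curvature below $1/r$, and let $\Delta<r<2\Delta/\sqrt3$. We prove that the worst-case budget needed for an adversarial example is of order $rd/m$. A homological argument shows that any budget above $2r\lfloor(d-1)/(m-1)\rfloor$ suffices. A construction based on products of rotations gives the matching lower bound, with a constant depending only on $r/\Delta$. Its curvature is at most $1/(2\Delta)$, which is the least possible as $r/\Delta\to1$. The endpoint $2/\sqrt3$ is optimal in codimension two.

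## 1 Introduction

A transfer-based attack (TBA) computes adversarial examples on a source model and submits them to a target model [2]. Chen and Liu [1] explain such attacks through classifiers that change sign at distance $r$ from the data manifold. Because the source and target share this sign change, adversarial examples transfer whenever they exist. The success rate is therefore decided by a geometric question:

*How far from a natural data point must one go to be more than $r$ away from the manifold?*

Proposition 4.12 of [1] answers this when $r$ is below the radius $\Delta$ of a tubular neighborhood: any budget above $r$ is enough. Outside that range, [1] attributes the absence of adversarial examples to sharp curvature. We ask how far the proposition extends when the curvature is not sharp, that is, when all radii of curvature exceed $r$.

For hypersurfaces it does not extend at all, since the tubes around parallel sheets fill space. In higher codimension, tubes have round cross-sections and should leave gaps, as packed balls do. We show that the gaps do exist, but they can be very far away.

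- **(Construction)** For every $\epsilon>0$ and every codimension $m$, there is a compact manifold of reach at least $\Delta$ whose $(1+\epsilon)\Delta$-neighborhood contains an entire ball of radius $c(\epsilon)\Delta d/m$ (Theorem 5.1).
- **(Obstruction)** If $m\ge2$, $r<2\Delta/\sqrt3$ and the curvature is below $1/r$, no such ball around a data point can have radius above $4rd/m$ (Theorem 4.1).
- **(Thresholds)** In the same setting, a budget just above $r$ suffices if the dimension or the curvature is small enough (Propositions 4.2 and 4.3). As $r/\Delta\to1$, the respective thresholds are dimension $(d-1)/2$ and curvature $1/(2\Delta)$, and both are sharp.

The construction is informative when the codimension is small compared with $d$. For low-dimensional manifolds, Proposition 4.2 gives an improvement of [1] instead.

Sections 4 and 5 state the results. Appendix A discusses their scope, Appendix B gives the proofs, and Appendix C treats multi-class classification.

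## 2 Related Works

**Adversarial examples and manifolds** The closest result is Proposition 4.12 of [1]. Khoury and Hadfield-Menell [3] relate robustness to reach, medial axes and codimension. Salvatore et al. [4] report that the sets which networks classify confidently have almost full dimension, which is one motivation for considering small codimension.

**Gaps in packings** Rogers [5] bounds the distance from a ball in a packing to the vertices of its Voronoi cell. Bezdek and Kuperberg [6] and W. Kusner [7] treat straight tubes of codimension two. There the constant $2/\sqrt3$ comes from three sheets meeting at a vertex [7, Lemma 22]. R. Kusner [8] studies packings of curved tubes in $\mathbb R^3$.

For curved manifolds, the Voronoi cells need not have vertices, and our construction has none throughout a large ball. We are not aware of earlier matching bounds on the distance to the first gap.

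**Ideas that we use** The exclusion of triple points on a medial axis by the constant $2/\sqrt3$ goes back to Lagunov [9]; see also Alexander and Bishop [10]. Our homological argument is a localized, quantitative version of the growth of homology in double mapping cylinders studied by Grove and Halperin [11].

Our construction starts from the parallel transport map of Terng and Thorbergsson [12], a Riemannian submersion defined on an infinite-dimensional Hilbert space. We reduce it to finite dimension, using a random embedding as in [13], and close up its fibers with almost no loss of reach.

## 3 Problem Setup

All norms are Euclidean, and $B(x,\delta)$ is the open ball. A *manifold* $\mathcal M\subset\mathbb R^d$ is a compact smooth submanifold without boundary, not necessarily connected. It has dimension $k\ge1$, codimension $m=d-k\ge1$, and tangent and normal spaces $T_x$ and $N_x$.

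The *reach* of $\mathcal M$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point. Equivalently, it is the largest radius of a tubular neighborhood. The *curvature* of $\mathcal M$ is the maximum of $|\gamma''|$ over its unit-speed geodesics, and is at most the inverse of the reach.

For $0<\kappa\le1/\Delta$, we call $\mathcal M$ *$(\Delta,\kappa)$-regular* if its reach is at least $\Delta$ and its curvature is at most $\kappa$.

The classes are sets $A^1,A^2\subset\mathcal M$ at distance at least $2\lambda$. The target model of [1] is

$$f_t(y)=\frac{\operatorname{dist}(y,A^2)-\operatorname{dist}(y,A^1)}{\operatorname{dist}(y,A^2)+\operatorname{dist}(y,A^1)}\cdot\frac{r-\operatorname{dist}(y,\mathcal M)}{r+\operatorname{dist}(y,\mathcal M)}. \tag{1}$$

Let $x\in A^1\cup A^2$ and $\delta\le\lambda$. The first factor has constant sign on $B(x,\delta)$. Hence $y\in B(x,\delta)$ is adversarial, meaning $f_t(x)f_t(y)<0$, exactly when $\operatorname{dist}(y,\mathcal M)>r$.

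A source model replaces $A^1,A^2$ by its own $2\lambda$-separated sets. If one of them contains $x$, the source and target have the same adversarial examples at $x$ [1, Proposition 4.7].

**Definition 3.1** (Critical budget)**.** For $x\in\mathcal M$, let

$$\delta_r(x):=\inf\{|y-x|:\operatorname{dist}(y,\mathcal M)>r\}.$$

Let $\delta^*$ be the supremum of $\delta_r(x)$ over all $(\Delta,\kappa)$-regular manifolds of codimension $m$ in $\mathbb R^d$ and all their points.

An adversarial example at $x$ exists if and only if $\delta>\delta_r(x)$. We always have $\delta_r(x)\ge r$, and Proposition 4.12 of [1] says that equality holds for $r<\Delta$. All our statements are invariant under rescaling, so the manifolds may be placed in $[0,1]^d$.

## 4 Existence of Off-Manifold Adversarial Examples

In this section, $\mathcal M$ is $(\Delta,\kappa)$-regular and $x\in\mathcal M$ is arbitrary.

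**Theorem 4.1** (Obstruction)**.** *If $m\ge2$, $\kappa r<1$ and $r<2\Delta/\sqrt3$, then*

$$\delta_r(x)\le2r\left\lfloor\frac{d-1}{m-1}\right\rfloor\le\frac{4rd}{m}.$$

The proof shows that, inside a ball without adversarial examples, each increase of the radius by $2r$ raises the degree of a nonzero homology class of the manifold by $m-1$. This must stop before the degree exceeds $k$.

In two situations, no extra budget is needed.

**Proposition 4.2** (Low dimension)**.** *If $\kappa r<1$ and $r<\Delta\sqrt{2m/(d+1)}$, then $\delta_r(x)=r$.*

The factor $\sqrt{2m/(d+1)}$ exceeds one exactly when $d\ge2k+2$.

**Proposition 4.3** (Low curvature)**.** *If $m\ge2$, $r<2\Delta/\sqrt3$ and $\kappa r+r^2/(2\Delta^2)<1$, then $\delta_r(x)=r$.*

For every $\kappa<1/(2\Delta)$, this covers an interval of thresholds beyond $\Delta$.

## 5 Large Non-Adversarial Regions

At curvature $1/(2\Delta)$, the behavior changes.

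**Theorem 5.1** (Construction)**.** *For every $\epsilon\in(0,1)$ there is $c(\epsilon)>0$ with the following property. For all $1\le m<d$ and $\Delta>0$, there is a $(\Delta,\frac1{2\Delta})$-regular manifold $\mathcal M\subset\mathbb R^d$ of codimension $m$ such that $0\in\mathcal M$ and*

$$\operatorname{dist}(y,\mathcal M)\le(1+\epsilon)\Delta\quad\text{whenever}\quad|y|<c(\epsilon)\,\Delta\,\frac dm.$$

Combining the two theorems gives our main result.

**Corollary 5.2.** *Let $2\le m<d$, $\Delta<r<2\Delta/\sqrt3$ and $1/(2\Delta)\le\kappa<1/r$. Then*

$$c\,\frac{rd}{m}\le\delta^*\le\frac{4rd}{m},$$

*where $c>0$ depends only on $r/\Delta$.*

*Remark 5.3* (The success rate drops from one to zero). Let $r=(1+\epsilon)\Delta$ and $r<\delta\le c(\epsilon)\Delta d/(4m)$. On the manifold of Theorem 5.1, take the classes $\mathcal M\cap B(\pm2\delta e_1,\delta)$. They are nonempty and $2\delta$-separated, and none of their points has an adversarial example within budget $\delta$. If the threshold is lowered below $\Delta$, every point has one.

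Thus, for any fixed codimension and any fixed ratio $r/\delta$, the condition $r<\Delta$ in [1] cannot be relaxed by a factor independent of $d$. ▲

Two elementary examples show that other restrictions in Section 4 are needed. Their regularity follows from Lemma B.1.

**Example 5.4** (No finite budget; cf. [8])**.** Let $\Lambda\subset[1/\kappa,\infty)\times\mathbb R^{m-1}$ be finite and $2\Delta$-separated, and put

$$\mathcal M=\{(p,w)\in\mathbb R^{k+1}\times\mathbb R^{m-1}:(|p|,w)\in\Lambda\}.$$

This union of round spheres is $(\Delta,\kappa)$-regular, and $\operatorname{dist}((p,w),\mathcal M)=\operatorname{dist}((|p|,w),\Lambda)$. Long arithmetic progressions give $\delta^*=\infty$ for $m=1$ and $r\ge\Delta$. Large pieces of the hexagonal lattice give $\delta^*=\infty$ for $m=2$ and $r\ge2\Delta/\sqrt3$.

**Example 5.5** (The dimension threshold)**.** Let $m\ge2$ and $d\le2k+1$, and fix a great sphere $S^{k-m+1}\subset S^k$. Let $\mathcal M$ be the union of $4\Delta S^k\times\{0\}$ and

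$$\{((4\Delta+w_1)p,w_2,\dots,w_m):p\in S^{k-m+1},\ w\in\mathbb R^m,\ |w|=2\Delta\}.$$

Both pieces have reach at least $2\Delta$, and they are $2\Delta$ apart. So $\mathcal M$ is $(\Delta,\frac1{2\Delta})$-regular. At $x=(4\Delta p,0)$ with $p\in S^{k-m+1}$, every normal ray meets the second piece at distance $2\Delta$. By compactness, $\delta_r(x)>r$ for every $r>\Delta$.

## A Further Discussions

### A.1 What do the results say about sharp curvature?

Sharp curvature is not necessary for a low success rate. In Theorem 5.1, all radii of curvature are at least $2r/(1+\epsilon)$, and the tubular neighborhood condition fails only by a factor $1+\epsilon$.

Some curvature is necessary when $m\ge2$ and $r$ is close to $\Delta$, by Proposition 4.3. In our construction, the neighboring sheet bends around each data point and blocks all its normal directions at once. Theorem 4.1 limits the size of the region in which this can happen.

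### A.2 What remains open?

We do not know whether Theorem 4.1 holds without the assumption $\kappa r<1$. Without it, the medial axis can contain focal points and need not be a hypersurface.

We do not claim that $2/\sqrt3$ is optimal for $m\ge3$. The constant $c(\epsilon)$ in our proof is a large power of $\epsilon$, and its true order is unknown. Finally, all our results concern the Euclidean norm, as does Proposition 4.12 of [1].

## B Complete Proofs

The letter $C$ and the constants implied by $O(\cdot)$ are absolute. We use four published results.

- **(F1)** A manifold has reach at least $\Delta$ if and only if $\operatorname{dist}(z'-z,T_z)\le|z'-z|^2/(2\Delta)$ for all its points $z,z'$ [14, Theorem 4.18]. Compact smooth submanifolds have positive reach.
- **(F2)** If the reach is at least $\Delta$ and $|z-z'|<2\Delta$, the geodesic distance from $z$ to $z'$ is at most $2\Delta\arcsin(|z-z'|/(2\Delta))$ [15, Theorem 1].
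- **(F3)** Let $Z$ be a relatively closed smooth submanifold of codimension $c\ge1$, without boundary, in an open ball $B$. With coefficients in $\mathbb Z/2$, the Thom isomorphism and the exact sequence of the pair give
$$H_i(Z)\cong H_{i+c}(B,B\setminus Z)\cong\widetilde H_{i+c-1}(B\setminus Z).$$
These isomorphisms commute with the inclusion of a smaller ball [16, Section VIII.11].
- **(F4)** A smooth map that is transverse to a closed submanifold on a closed subset of its domain can be modified, away from that subset, to be transverse everywhere [17, Section 2.3].

### B.1 Nearest points

We say that the *$(\Delta,\kappa)$-chord condition* holds at $z\in\mathcal M$ if

$$\operatorname{dist}(z'-z,T_z)\le\frac\kappa2|z'-z|^2\quad\text{for all }z'\in\mathcal M\text{ with }|z'-z|<2\Delta. \tag{B.1}$$

**Lemma B.1.** *Let $0<\kappa\le1/\Delta$. A manifold is $(\Delta,\kappa)$-regular if and only if (B.1) holds at each of its points.*

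*Proof of Lemma B.1.* Assume (B.1). The inequality in (F1) follows for short chords and is trivial for chords of length at least $2\Delta$. Letting $z'\to z$ along a geodesic bounds the curvature.

The converse uses a classical comparison for curves (cf. [18]). Rescale so that $\kappa=1$, and let $z=0\ne z'$. By (F2), a unit-speed geodesic $\gamma$ of length $\ell<\pi$ joins $z$ to $z'$. Its tangent turns at rate at most one, so

$$|z'|\ge\int_0^\ell\langle\gamma'(s),\gamma'(\ell/2)\rangle\,ds\ge2\sin(\ell/2).$$

Write $z'=|z'|(e\cos\psi+u\sin\psi)$, where $e=\gamma'(0)$, $u\perp e$ is a unit vector, and $\psi\in[0,\pi]$. The vector $w=-e\sin(\ell/2)+u\cos(\ell/2)$ makes an angle of at least $\pi/2+\ell/2-s$ with $\gamma'(s)$. Therefore

$$|z'|\sin(\psi-\ell/2)=\langle z',w\rangle\le\int_0^\ell\sin(s-\ell/2)\,ds=0.$$

Thus $\psi\le\ell/2$, and $\operatorname{dist}(z',T_z)\le|z'|\sin\psi\le|z'|^2/2$. □

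**Lemma B.2.** *Let $\mathcal M$ be $(\Delta,\kappa)$-regular, and suppose $\rho=\operatorname{dist}(y_0,\mathcal M)<1/\kappa$.*

1. *The nearest points $z_0,\dots,z_j$ of $y_0$ are pairwise at least $2\Delta$ apart, and*
$$\frac j{j+1}\le\frac{\rho^2}{2\Delta^2}. \tag{B.2}$$
2. *Near $y_0$ there are smooth maps $\pi_0,\dots,\pi_j$ into $\mathcal M$ such that every nearest point of $y$ is among the $\pi_i(y)$. They satisfy $\pi_i(y)=z_i$ whenever $y-z_i\in N_{z_i}$, and*
$$\nabla\tfrac12|y-\pi_i(y)|^2=y-\pi_i(y),\qquad\|D\pi_i(y_0)\|\le\frac1{1-\kappa\rho}.$$

*Proof of Lemma B.2.* If $z$ is a nearest point, then $y_0-z\in N_z$. For $z'\in\mathcal M$ with $0<|z'-z|<2\Delta$, Equation (B.1) gives

$$|y_0-z'|^2-\rho^2\ge(1-\kappa\rho)|z'-z|^2>0.$$

This proves the separation, and hence finiteness. Equation (B.2) follows from

$$2\Delta^2j(j+1)\le\sum_{i<l}|z_i-z_l|^2\le(j+1)^2\rho^2.$$

For $v\in N_z$, the shape operator $A_v$ has norm at most $\kappa|v|$. So the map $(z,v)\mapsto z+v$ on the normal bundle is a local diffeomorphism at $(z_i,y_0-z_i)$. Let $\pi_i$ be the first component of its local inverse. Then

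$$D\pi_i(y_0)=(I-A_{y_0-z_i})^{-1}P_{T_{z_i}},$$

where $P$ denotes orthogonal projection. The gradient formula holds because $y-\pi_i(y)$ is normal. Local injectivity gives $\pi_i(y)=z_i$ on $z_i+N_{z_i}$. Finally, by compactness, a nearest point of $y$ close to $y_0$ is close to some $z_i$, so it equals $\pi_i(y)$. □

### B.2 Proofs of the results in Section 4

**Theorem 4.1.** *If $m\ge2$, $\kappa r<1$ and $r<2\Delta/\sqrt3$, then $\delta_r(x)\le2rJ$, where $J=\lfloor(d-1)/(m-1)\rfloor$.*

*Proof of Theorem 4.1.* Write $B_s=B(x,s)$. Suppose, for a contradiction, that

$$\operatorname{dist}(\cdot,\mathcal M)\le r\quad\text{on }B_L,\qquad\text{for some }L>2rJ. \tag{B.3}$$

**Step 1: the medial axis is a hypersurface.** Consider the open set

$$U=\{y:\operatorname{dist}(y,\mathcal M)<\min(1/\kappa,\,2\Delta/\sqrt3)\}\supset B_L.$$

By (B.2), each point of $U$ has at most two nearest points. Let $\mathcal C\subset U$ be the set of points with two. Lemma B.2 shows that $U\setminus\mathcal C$ is open and that the nearest-point map $\pi$ is continuous on it.

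Near each of its points, $\mathcal C$ is the zero set of $|y-\pi_0(y)|^2-|y-\pi_1(y)|^2$. The gradient of this function is $2(\pi_1-\pi_0)\ne0$. Hence $\mathcal C$ is a smooth hypersurface without boundary, closed in $U$ and disjoint from $\mathcal M$. Put $\mathcal M_s=\mathcal M\cap B_s$ and $\mathcal C_s=\mathcal C\cap B_s$.

**Step 2: two homotopies.** Let $s+r\le L$. Recall that if $z$ is a nearest point of $q$, then $z$ is the unique nearest point of every other point of the segment $[q,z]$.

For $y\in B_s\setminus\mathcal C$, the segment $[y,\pi(y)]$ therefore avoids $\mathcal C$, and its length is at most $r$. Consequently, up to homotopy,

$$B_s\setminus\mathcal C\hookrightarrow B_L\setminus\mathcal C\quad\text{factors through}\quad\mathcal M_{s+r}\hookrightarrow\mathcal M_L. \tag{B.4}$$

Now let $y\in B_s\setminus\mathcal M$, and choose a nearest point $z$. Follow the ray from $z$ through $y$ for as long as $z$ remains a nearest point. This ends at a point $q$ with $|q-z|\le r$. Otherwise, the ray would contain a point within distance $r$ of $y$ that violates (B.3).

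If $z$ were the only nearest point of $q$, Lemma B.2 would let us continue. Thus $q\in\mathcal C$, and

$$\operatorname{dist}(q,\mathcal M)=\operatorname{dist}(y,\mathcal M)+|q-y|\le r. \tag{B.5}$$

The point $q\in\mathcal C$ is determined by (B.5). Indeed, the equality places $y$ on a segment from $q$ to one of its nearest points. If $y\in\mathcal C$, this forces $q=y$. If $y\notin\mathcal C$, it forces $q$ to be the endpoint found above.

Condition (B.5) passes to limits, and $\mathcal C\cap\{\operatorname{dist}(\cdot,\mathcal M)\le r\}$ is compact. So $y\mapsto q$ is continuous. The segment $[y,q]$ avoids $\mathcal M$ and has length at most $r$. Consequently, up to homotopy,

$$B_s\setminus\mathcal M\hookrightarrow B_L\setminus\mathcal M\quad\text{factors through}\quad\mathcal C_{s+r}\hookrightarrow\mathcal C_L. \tag{B.6}$$

**Step 3: raising the degree.** Assume that $H_i(\mathcal M_s)\to H_i(\mathcal M_L)$ is nonzero and that $s+2r\le L$. Put $j=i+m-1$. Since $j\ge1$, reduced and ordinary homology agree in degree $j$. Each of the following maps, induced by inclusion, is nonzero because the previous one is:

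$$\begin{aligned}
H_j(B_s\setminus\mathcal M)&\to H_j(B_L\setminus\mathcal M)&&\text{by (F3) for }\mathcal M,\\
H_j(\mathcal C_{s+r})&\to H_j(\mathcal C_L)&&\text{by (B.6)},\\
H_j(B_{s+r}\setminus\mathcal C)&\to H_j(B_L\setminus\mathcal C)&&\text{by (F3) for }\mathcal C,\\
H_j(\mathcal M_{s+2r})&\to H_j(\mathcal M_L)&&\text{by (B.4)}.
\end{aligned}$$

The assumption holds for $i=0$ and $s=L-2rJ>0$, because $x\in\mathcal M_s$. After $J$ rounds we obtain $H_{J(m-1)}(\mathcal M_L)\ne0$. But $J=\lfloor k/(m-1)\rfloor+1$, so $J(m-1)>k=\dim\mathcal M_L$. This is a contradiction. □

The two propositions share a setup. Consider the Voronoi cell

$$K=\{v\in N_x:\operatorname{dist}(x+v,\mathcal M)=|v|\}.$$

It is closed and star-shaped about $0$. If it contains a vector longer than $r$, then $\delta_r(x)=r$. We therefore suppose that all its vectors have length at most $r<1/\kappa$, and seek a contradiction.

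For $v\in K$, let $z_0=x,z_1,\dots,z_j$ be the nearest points of $x+v$. By Lemma B.2, near $v$ the set $K$ is defined by the constraints

$$G_i(w):=\tfrac12|w|^2-\tfrac12|x+w-\pi_i(x+w)|^2\le0,\qquad1\le i\le j.$$

Their derivatives in $N_x$ satisfy

$$\nabla G_i(v)=P_{N_x}(z_i-x),\qquad\langle\nabla G_i(v),v\rangle=\tfrac12|z_i-x|^2\ge2\Delta^2,\qquad\|\nabla^2G_i(v)\|\le\frac1{1-\kappa|v|}. \tag{B.7}$$

The direction $-v$ strictly decreases all the constraints, so the Lagrange multiplier rule applies at $v$.

**Proposition 4.2.** *If $\kappa r<1$ and $r<\Delta\sqrt{2m/(d+1)}$, then $\delta_r(x)=r$.*

*Proof of Proposition 4.2.* Given $\xi\in N_x$, maximize $\langle\xi,\cdot\rangle$ over $K$. At a maximizer,

$$\xi=\sum_{i=1}^j\mu_iP_{N_x}(z_i-x)$$

for some real numbers $\mu_i$. Equation (B.2) gives $j/(j+1)<m/(d+1)$, which is equivalent to $j(k+1)<m$. Thus $N_x$ is covered by finitely many smooth images of manifolds $(\mathcal M\times\mathbb R)^j$ of dimension less than $m$. These images have measure zero, a contradiction. □

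**Proposition 4.3.** *If $m\ge2$, $r<2\Delta/\sqrt3$ and $\kappa r+r^2/(2\Delta^2)<1$, then $\delta_r(x)=r$.*

*Proof of Proposition 4.3.* Let $v$ maximize $|v|^2/2$ over $K$, and put $\rho=|v|\le r$. Since $v$ is not an interior point, $j\ge1$. By (B.2), $j=1$. Hence $v=\mu\nabla G_1(v)$, and (B.7) gives $0<\mu\le\rho^2/(2\Delta^2)$.

Since $m\ge2$, there is a unit vector $w\in N_x$ orthogonal to $v$. The second-order condition for a constrained maximum gives

$$1\le\mu\,\nabla^2G_1(v)[w,w]\le\frac{\rho^2}{2\Delta^2(1-\kappa\rho)}.$$

So $\kappa\rho+\rho^2/(2\Delta^2)\ge1$, contrary to the assumption. □

### B.3 Proof of the construction in Section 5

We construct a map to the unit sphere $S^m$ that is almost a Riemannian submersion on a large ball. The manifold is the preimage of two antipodal points. These points are $\pi$ apart, while every point of $S^m$ is within $\pi/2$ of one of them.

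Fix $\theta>0$ below a sufficiently small absolute constant, and put $\eta=\theta^{24}$.

**Lemma B.3.** *There is an integer $n\le Cm\eta^{-3}$ such that, with $N=\lfloor d/n\rfloor\ge1$, some smooth map $F:\mathbb R^d\to S^m\subset\mathbb R^{m+1}$ satisfies:*

1. *$|D^jF(a)[h,\dots,h]|\le|h|^j$ for all $a,h$ and $j\ge1$;*
2. *$|DF(a)^*\xi|\ge1-2\eta$ whenever $|a|\le\eta N$ and $\xi$ is a unit tangent vector at $F(a)$.*

*Proof of Lemma B.3.* For a linear map $X$ from $\mathbb R^n$ to the skew-symmetric matrices of size $m+1$, define $\beta(p,w)\in\mathbb R^n$ by $\langle\beta(p,w),a\rangle=\langle X(a)p,w\rangle$. We first choose $X$ so that

$$1-\eta\le|\beta(p,w)|\le1\quad\text{for all orthonormal pairs }p,w. \tag{B.8}$$

Take $X(a)=n^{-1/2}\sum_ia_iW_i$, where the skew-symmetric matrices $W_i$ have independent standard Gaussian entries above the diagonal. For each orthonormal pair, $\beta(p,w)$ has law $\mathcal N(0,I_n/n)$.

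The orthonormal pairs have an $\eta/20$-net of size $(C/\eta)^{2m+2}$. For $n$ a sufficiently large multiple of $m\eta^{-3}$, Gaussian concentration gives a realization with $\big||\beta|-1\big|\le\eta/20$ on the net.

Let $s$ be the maximum of $|\beta|$ over orthonormal pairs. Since $\beta$ is alternating, $|\beta(p,w)|\le s|p||w|$ for all $p,w$. Hence $\big||\beta|-1\big|\le(1+2s)\eta/20$ on every orthonormal pair. It follows that $s\le2$ and that this deviation is at most $\eta/4$. Dividing $X$ by $s$ gives (B.8), together with $\|X(a)\|\le|a|$.

Next, identify $\mathbb R^{nN}$ isometrically with the functions $a\in L^2([0,1],\mathbb R^n)$ that are constant on each of $N$ equal intervals. The map $F$ will ignore the other $d-nN$ coordinates. Fix $o\in S^m$, solve

$$V'(t)=X(a(t))V(t),\qquad V(0)=I,$$

and put $F(a)=V(1)o$. The matrices $V(t)$ are orthogonal. So the term of degree $j$ in the Duhamel expansion of $F(a+h)$ has norm at most $\|h\|_{L^1}^j/j!\le|h|^j/j!$. This proves the first claim.

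For the second, let $p(t)=V(t)o$ and $w(t)=V(t)V(1)^{-1}\xi$. These vectors are orthonormal. With $g(t)=\beta(p(t),w(t))$, we have

$$\langle DF(a)h,\xi\rangle=\int_0^1\langle g(t),h(t)\rangle\,dt.$$

Thus $DF(a)^*\xi$ is the orthogonal projection of $g$ onto the step functions. We have $|g(t)|\ge1-\eta$ and $|g'(t)|\le2|a(t)|$. By the Poincaré inequality on each interval, the projection error is at most $\|g'\|_{L^2}/(\pi N)\le|a|/N\le\eta$. □

Put $R=\eta N/4$, and assume for now that $R\ge\theta^{-2}$. We record two consequences of Lemma B.3.

- **(Lipschitz bound)** The map $F$ is 1-Lipschitz for the geodesic distance on $S^m$.
- **(Lifting)** Let $|a|\le3R$. Any unit-speed geodesic of length at most $\pi$ starting at $F(a)$ lifts to a path from $a$ of speed at most $1/(1-2\eta)$.

For the second, take the lift whose velocity is orthogonal to $\ker DF$. It has length less than $4$, so it stays in $B(0,4R)$, where part 2 of the lemma applies.

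**Lemma B.4.** *Let $|a|\le2R$ and $F(a+h)=F(a)$. Then*

$$\operatorname{dist}(h,\ker DF(a))\le\frac12\Big(\frac1\pi+C\theta\Big)|h|^2.$$

*Proof of Lemma B.4.* Put $e=F(a)$. Every unit vector orthogonal to $\ker DF(a)$ has the form $u=DF(a)^*\xi/|DF(a)^*\xi|$, where $\xi\perp e$ is a unit vector. It suffices to bound $\langle h,u\rangle$.

**Long chords** Lift the half circle $e\cos t+\xi\sin t$, $0\le t\le\pi$, to a path $\gamma$ from $a$. Let $v=(\gamma(\pi)-a)/\pi$ be its mean velocity. The Lipschitz bound gives $|v|\ge1$, and the speed bound gives $|v|\le1+O(\eta)$. Therefore

$$\int_0^\pi|\gamma'-v|^2=\int_0^\pi|\gamma'|^2-\pi|v|^2=O(\eta),$$

and so $\gamma(t)=a+tv+O(\theta^{12})$. By Taylor's formula,

$$\sin t=\langle F(\gamma(t)),\xi\rangle=t\langle v,DF(a)^*\xi\rangle+O(t^2+\theta^{12}).$$

Taking $t=\theta^6$ gives $\langle v,u\rangle\ge1-O(\theta^6)$, whence $|v-u|=O(\theta^3)$.

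Since $F(\gamma(\pi))=-e$ and $F(a+h)=e$, the Lipschitz bound gives $|h-\pi v|\ge\pi$. Thus $|h-\pi u|\ge\pi-O(\theta^3)$, and squaring yields

$$\langle h,u\rangle\le\frac{|h|^2}{2\pi}+O(\theta^3). \tag{B.9}$$

This holds for every chord of the fiber starting at $a$. It proves the lemma when $|h|\ge\theta$.

**Short chords** Define $Q(h)=-\langle D^2F(a)[h,h],\xi\rangle/|DF(a)^*\xi|$, a quadratic form of norm at most $2$. Expanding $F(a+h)=F(a)$ gives

$$\langle h,u\rangle=\tfrac12Q(h)+O(|h|^3). \tag{B.10}$$

Let $w\in\ker DF(a)$ be a unit vector. Then $F(a+\theta w)=e+O(\theta^2)$. By lifting, the fiber has a chord from $a$ of the form $\theta w+O(\theta^2)$. Applying (B.9) and (B.10) to this chord gives

$$Q(w)\le\frac1\pi+O(\theta). \tag{B.11}$$

Now suppose $|h|\le\theta$. Equation (B.10), applied to all unit normals, shows that $h$ is within $O(|h|^2)$ of $\ker DF(a)$. So (B.11) gives $Q(h)\le(1/\pi+O(\theta))|h|^2$. Substituting into (B.10) completes the proof. □

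It remains to pass from a manifold that is controlled in a ball to one that is controlled everywhere. The next lemma does this however small the reach is outside the ball.

**Lemma B.5.** *Suppose that a manifold $Z$ satisfies the $(\Delta_0,\kappa_0)$-chord condition at all its points of norm at most $2R$, where $\kappa_0>0$. Then there is a manifold of the same dimension that agrees with $Z$ in $B(0,\theta R)$ and satisfies the $(\Delta_0,\kappa_1)$-chord condition everywhere, where*

$$\kappa_1=(1+3\theta)\kappa_0+\frac C{\theta R}.$$

*Proof of Lemma B.5.* Let $\tau>0$ be the reach of $Z$, and put $\omega_0=\min(1/2,\kappa_0\tau)$. Let $\omega$ be the convolution of

$$s\mapsto\max\{\omega_0,\min(1,\,1+2\theta-s/R)\}$$

with a standard mollifier supported in $[-\theta R,\theta R]$. Then $\omega$ is nonincreasing, equals $1$ for $s\le\theta R$, and equals $\omega_0$ for $s\ge2R$. It also satisfies

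$$|\omega'|\le\frac1R,\qquad|\omega''|\le\frac C{\theta R^2},\qquad\omega(s)-s\omega'(s)\le1+3\theta.$$

For the last inequality, the same expression is at most $1+2\theta$ before smoothing, and smoothing adds at most $\theta$.

Write $\omega(a)=\omega(|a|)$. This radial function has Hessian of norm at most $C/(\theta R^2)$. The map

$$\Psi(a)=a/\omega(a)$$

is a diffeomorphism of $\mathbb R^d$ that fixes $B(0,\theta R)$ pointwise. We show that $\Psi(Z)$ has the required property.

Let $a,b\in Z$ and $h=b-a$. Apply the identity

$$|\mu a-\nu b|^2=\mu\nu|a-b|^2+(\mu-\nu)(\mu|a|^2-\nu|b|^2)$$

with $\mu=1/\omega(a)$ and $\nu=1/\omega(b)$. The last term is nonnegative by monotonicity, so

$$|\Psi(b)-\Psi(a)|^2\ge\frac{|h|^2}{\omega(a)\omega(b)}\ge|h|^2. \tag{B.12}$$

In particular, we only need to consider $|h|<2\Delta_0$. Define

$$E=\omega(b)-\omega(a)-\langle\nabla\omega(a),h\rangle,\qquad S=\omega(a)I-a\nabla\omega(a)^T=\omega(a)^2D\Psi(a).$$

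The matrix $S$ maps $T_aZ$ onto $T_{\Psi(a)}\Psi(Z)$, and direct calculation gives

$$\Psi(b)-\Psi(a)=\frac{Sh-Ea}{\omega(a)\omega(b)}. \tag{B.13}$$

If $|a|\le2R$, then $\|S\|\le1+3\theta$ and the chord condition applies. If $|a|>2R$, then $\|S\|=\omega_0\le\kappa_0\tau$ and (F1) applies. In both cases,

$$\|S\|\operatorname{dist}(h,T_aZ)\le\tfrac12(1+3\theta)\kappa_0|h|^2.$$

We also have $|E||a|\le C|h|^2/(\theta R)$. For $|a|\le4R$, this follows from the Hessian bound. For $|a|>4R$, we have $E=0$ unless $|b|<2R$, and in that case $|E|\le1$ and $|h|\ge|a|/2$.

Inserting these two estimates into (B.13) and using (B.12), we obtain

$$\operatorname{dist}\big(\Psi(b)-\Psi(a),\,T_{\Psi(a)}\Psi(Z)\big)\le\frac{\kappa_1}2|\Psi(b)-\Psi(a)|^2.\qquad\square$$

**Theorem 5.1.** *There is a $(\Delta,\frac1{2\Delta})$-regular manifold of codimension $m$ through $0$ whose closed $(1+\epsilon)\Delta$-neighborhood contains $B(0,c(\epsilon)\Delta d/m)$.*

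*Proof of Theorem 5.1.* Let $\theta$ be a sufficiently small absolute multiple of $\epsilon$, and define $\eta,n,N,R$ as above.

If $R<\theta^{-2}$, then $d/m$ is bounded in terms of $\epsilon$. We choose $c(\epsilon)$ small enough that $c(\epsilon)d/m\le1$ in this case, and a large round sphere through $0$ suffices. From now on, let $R\ge\theta^{-2}$.

**A compact preimage** Let $\chi$ be a smooth, compactly supported cutoff that equals $1$ for $|a|\le3R$. Let $\Gamma_t$ be the rotation through angle $t$ in a fixed plane containing $o$. The map

$$a\mapsto\Gamma_{(1-\chi(a))\pi/2}\,F(\chi(a)a)$$

agrees with the submersion $F$ for $|a|\le3R$. Since $F(0)=o$, it is a constant different from $\pm o$ where $\chi=0$. By (F4), we can make it transverse to $\{o,-o\}$ without changing it on these two closed sets. The preimage $Z$ of $\{o,-o\}$ is then a compact manifold of codimension $m$ containing $0$.

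**Regularity** Let $a,b\in Z$ with $|a|\le2R$ and $|b-a|<\pi$. Both points lie in $B(0,3R)$, and the Lipschitz bound forces $F(a)=F(b)$. By Lemma B.4, $Z$ satisfies the $(\pi/2,\,1/\pi+C\theta)$-chord condition at $a$.

We have $1/(\theta R)\le\theta$. So Lemma B.5 gives a manifold $\mathcal M_0$ that agrees with $Z$ in $B(0,\theta R)$ and satisfies the $(\pi/2,\,(1+C_1\theta)/\pi)$-chord condition everywhere, for an absolute constant $C_1$. Put

$$\mathcal M=\sigma\mathcal M_0,\qquad\sigma=\frac{2\Delta}\pi(1+C_1\theta).$$

By Lemma B.1, $\mathcal M$ is $(\Delta,\frac1{2\Delta})$-regular.

**Covering** Let $|y|<\theta R-2$. The point $F(y)$ is within $\pi/2$ of $o$ or $-o$. Lifting a shortest arc gives a point of $Z$ within distance $\pi/(2(1-2\eta))<2$ of $y$. This point lies in $B(0,\theta R)$, so it belongs to $\mathcal M_0$.

After rescaling, every point of $B(0,\sigma(\theta R-2))$ is at distance at most

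$$\frac{1+C_1\theta}{1-2\eta}\,\Delta\le(1+\epsilon)\Delta$$

from $\mathcal M$. Finally, $\theta R\ge4$ and $N\ge d/(2n)$, so

$$\sigma(\theta R-2)\ge\frac{\Delta\theta R}\pi\ge\frac{\theta\eta^4}{C}\,\Delta\,\frac dm.$$

The coefficient depends only on $\epsilon$, which completes the proof. □

## C Analyses in Multi-Class Classification Problems

Let $A^1,\dots,A^q\subset\mathcal M$ be pairwise $2\lambda$-separated. The multi-class target of [1, Appendix C] multiplies the scores

$$1-\frac{2\operatorname{dist}(y,A^i)}{\sum_{l=1}^q\operatorname{dist}(y,A^l)},\qquad1\le i\le q,$$

by the second factor in Equation (1).

For $x\in A^i$ and $y\in B(x,\delta)$ with $\delta\le\lambda$, the $i$-th score is strictly the largest. After the multiplication, another class strictly overtakes it exactly when $\operatorname{dist}(y,\mathcal M)>r$. As in the binary case, we do not count ties as adversarial. The critical budget for untargeted attacks is therefore again $\delta_r(x)$, and the bounds in Sections 4 and 5 apply unchanged.
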